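# CONVEXITY AND HARDNESS OF INTRINSIC REGRESSION ON HADAMARD MANIFOLDS: SELF-CONCORDANCE OF THE EXPONENTIAL MAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tangent-space regression fits a curve $\mathsf{Exp}_p\circ v$, with $v$ linear in $K$ coefficients, by minimizing squared geodesic distance. The objective is nonconvex. Existing risk bounds assume that a global minimizer is available, and they grow exponentially with the radius of the model. We prove that the exponential map of every symmetric Hadamard manifold is self-concordant, with constant one for positive-definite matrices of any size. Consequently, the fitting problem is exactly convex once residuals are constrained below a fixed level, however far the data lie from $p$. For noise below that level, this gives a polynomial-time estimator with the Euclidean rate $\sigma^2K/n$ for every fixed design, a sparse version, and a random-design oracle inequality with leading constant one. We also show that some such hypotheses are necessary. In hyperbolic space, fitting all observations to within $\rho$ changes from polynomial to NP-hard exactly at $\rho=\operatorname{artanh}\sqrt{27/32}$. Under the learning-with-errors assumption, well-specified regression is hard on positive-definite matrices with large noise, and on one three-dimensional Hadamard manifold with vanishing noise.

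## 1 INTRODUCTION

The basic parametric model for a response on a curved space is a linear model in one tangent space, followed by the exponential map. It underlies geodesic regression and its multivariate extension (Fletcher, 2013; Kim et al., 2014). On symmetric positive-definite (SPD) matrices it is the matrix-logarithmic model (Chiu et al., 1996). Squared distance is convex along geodesics of a Hadamard manifold, but lines of coefficients do not map to geodesics. Intrinsic least squares is therefore nonconvex.

Anonymous (2026) gives a finite-sample analysis of this model with sparsity penalties. For curvature at least $-\Lambda^2$ and tangent fields bounded by $B$, its explicit bound on squared geodesic error contains the factor $\kappa_B^8K/n$, where $\kappa_B=\sinh(\Lambda B)/(\Lambda B)$. The bound requires a small-ball condition and a closure property that Fourier dictionaries can fail. It applies to a global minimizer, and that paper leaves open both guarantees for computed fits and an overall sparsity-adaptive rate. We address the question behind these gaps: *when can intrinsic regression be solved in polynomial time with the accuracy of linear regression?*

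The factor $\kappa_B$ comes from measuring tangent vectors in the fixed norm at $p$. We measure them in the pulled-back norm at the current point. In that norm, the second derivative of the exponential map of a symmetric space is bounded on the whole tangent space. The nonlinearity of the problem is then governed by the size of the residuals, whatever the size of the signal. Appendix A compares this with earlier work.

**Contributions.** The results fall into three parts.

(i) **Hidden convexity.** The exponential map is self-concordant on every symmetric Hadamard manifold (Theorem 1). Intrinsic least squares with small residuals and any convex penalty is a convex program (Theorem 2).

(ii) **Euclidean guarantees for a computable estimator.** Its risk bounds need no factor $\kappa_B$, small-ball condition or geodesic closure (Theorem 3). For unbounded noise, $O(\log n)$ weighted least-squares fits suffice under a moment condition on the design (Theorem 4).

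(iii) **Limits of tractability.** We find the exact residual threshold in hyperbolic space (Theorem 5). We also prove statistical–computational gaps when either small noise or symmetry is dropped (Theorem 6).

Section 2 defines the estimator and Section 3 states the results. All proofs are in the appendices.

## 2 RESIDUAL-CONSTRAINED TANGENT REGRESSION

Let $\mathcal M$ be a Hadamard manifold with distance $\mathsf d$ and sectional curvature in $[-\Lambda^2,0]$. Fix $p\in\mathcal M$ and write $E=\mathsf{Exp}_p$. Hyperbolic space $\mathbb H^d$ has curvature $-1$, and $\mathrm{SPD}(d)$ carries the metric $\operatorname{tr}(P^{-1}UP^{-1}U')$ at $P$. For $v,w\in\mathcal T_p\mathcal M$ and $y\in\mathcal M$, put
$$\|w\|_v=\|dE_vw\|,\qquad F_y(v)=\tfrac12\mathsf d^2(E(v),y).$$

Known fields $\phi_0,\dots,\phi_K$, from any covariate space into $\mathcal T_p\mathcal M$, define the model
$$v_\beta=\phi_0+\sum_{k=1}^K\beta_k\phi_k,\qquad \gamma_\beta=E\circ v_\beta,\qquad\beta\in\mathcal B,$$
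where $\mathcal B\subset\mathbb R^K$ is compact and convex. Its radius is $B=\sup_{\beta\in\mathcal B,\,t}\|v_\beta(t)\|$.

Given observations $(T_i,Y_i)_{i\le n}$ and a level $\rho>0$, let
$$f_i(\beta)=F_{Y_i}(v_\beta(T_i)),\qquad\mathcal C_i=\{\beta\in\mathbb R^K:\mathsf d(\gamma_\beta(T_i),Y_i)\le\rho\}.$$
For a finite convex penalty $\Omega$ and $\lambda\ge0$, the estimator is $\hat\gamma=\gamma_{\hat\beta}$, where $\hat\beta$ is a measurable choice of
$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathcal C}\Big\{\frac1n\sum_{i=1}^nf_i(\beta)+\lambda\Omega(\beta)\Big\},\qquad\mathcal C=\mathcal B\cap\bigcap_{i\le n}\mathcal C_i.\tag{1}$$
This is the estimator of Anonymous (2026) with residual constraints added. The loss is unchanged.

Let $u_i=\mathsf{Log}_pY_i$, and let $J_i(\beta)$ be the differential of $\beta\mapsto\gamma_\beta(T_i)$. For arrays of numbers or tangent vectors, write $\langle x,x'\rangle_n=n^{-1}\sum_i\langle x_i,x_i'\rangle$, with norm $\|\cdot\|_n$. The in-sample error is $\mathsf D_n^2(\gamma,\gamma')=n^{-1}\sum_i\mathsf d^2(\gamma(T_i),\gamma'(T_i))$.

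## 3 ASSUMPTIONS AND MAIN RESULTS

### 3.1 Assumptions

Let $\nabla dE_v(w,w')$ be the covariant derivative at $t=0$ of the field $dE_{v+tw}w'$ along $t\mapsto E(v+tw)$.

**Assumption 1 (Self-concordance).** There is $a>0$ such that, for all $v,w,w'\in\mathcal T_p\mathcal M$,
$$\|\nabla dE_v(w,w')\|\le a\,\|w\|_v\|w'\|_v.$$

**Assumption 2 (Well-specified model).** The observations are independent. For some $\gamma^\star=\gamma_{\beta^\star}$ with $\beta^\star\in\mathcal B$, the vectors $\xi_i=\mathsf{Log}_{\gamma^\star(T_i)}Y_i$ satisfy $\mathbb E[\xi_i\mid T_i]=0$.

Thus $\gamma^\star$ is the conditional Fréchet mean. No symmetry of the noise is assumed. Under Assumption 2 we write $Jh=(J_ih)_{i\le n}$, with $J_i=J_i(\beta^\star)$.

### 3.2 Self-concordance and hidden convexity

**Theorem 1 (Self-concordance).** *At every base point and for every $d$, Assumption 1 holds with $a=1$ on $\mathrm{SPD}(d)$ and with $a=2/\sqrt3$ on $\mathbb H^d$. It holds with a finite $a$ on every Hadamard manifold that is a symmetric space.*

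Running times in upper bounds count arithmetic operations and evaluations of $\mathsf{Exp}$, $\mathsf{Log}$, $dE$, $\Omega$ and a subgradient of $\Omega$.

**Theorem 2 (Hidden convexity).** *Grant Assumption 1 and let $\theta=a\rho<1$. For every $y\in\mathcal M$, the set $C_y(\rho)=\{v:\mathsf d(E(v),y)\le\rho\}$ is convex, and on this set*
$$D^2F_y(v)[w,w]\ge(1-\theta)\|w\|_v^2.$$
*Hence (1) is a convex program.*

*Suppose also that $\mathcal B$ is a Euclidean ball and that some $\beta\in\mathcal B$ has all residuals at most $\rho-\eta$. For $\varepsilon\in(0,1)$, the ellipsoid method finds a feasible point whose objective gap is at most $\varepsilon$ times the oscillation of the objective on $\mathcal C$. It uses*
$$O\big(K^2[\Lambda B+\log(2+B/\eta)+\log(1/\varepsilon)]\big)$$
*steps, each of polynomial cost.*

For example, the matrix logarithm maps every affine-invariant ball of radius less than one onto a convex set, whatever the dimension and the condition number of its centre.

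### 3.3 Oracle inequalities

For the sparse estimator we use observable weights:
$$\Omega(\beta)=\sum_k\omega_k|\beta_k|,\qquad\omega_k^2=\frac1n\sum_i\|\phi_k(T_i)\|_{u_i}^2.$$
Let $\Omega^\star$ be the same penalty with weights $\omega_k^\star=\|Je_k\|_n$. Suppose $\beta^\star$ has support $S$ of size $s$. The compatibility constant $\nu$ is the largest number such that $\nu\,\Omega^\star(h_S)\le\sqrt s\,\|Jh\|_n$ whenever $\Omega^\star(h_{S^c})\le3e^{2\theta}\Omega^\star(h_S)$.

**Theorem 3 (Oracle inequalities).** *Grant Assumption 1, let $\theta=a\rho<1$, and set $\mu=(1-\theta)e^{-4\theta}$. In (a) and (b), the design is fixed, Assumption 2 holds and $\|\xi_i\|\le\rho$ almost surely.*

*(a) If $\lambda=0$ and $\operatorname{Cov}(\xi_i)\preceq\sigma^2I$, then for every design and dictionary,*
$$\mathbb E\,\mathsf D_n^2(\hat\gamma,\gamma^\star)\le\frac{e^{4\theta}}{(1-\theta)^2}\,\frac{\sigma^2K}{n}.$$

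*(b) If $\lambda=2e^\theta\rho\sqrt{2\log(2K/\delta)/n}$, then with probability at least $1-\delta$,*
$$\mathsf D_n^2(\hat\gamma,\gamma^\star)\le\frac{18e^{8\theta}}{(1-\theta)^2}\,\frac{\rho^2s\log(2K/\delta)}{\nu^2n}.$$

*(c) Let the observations and a test pair $(T,Y)$ be i.i.d., and let $\lambda=0$. Suppose only that the set $\mathcal B_\rho$ of $\beta\in\mathcal B$ with $\mathsf d(\gamma_\beta(T),Y)\le\rho$ almost surely is nonempty. For every $\tau\ge\rho$,*
$$\mathbb E\min\{\mathsf d(\hat\gamma(T),Y),\tau\}^2\le\inf_{\beta\in\mathcal B_\rho}\mathbb E\,\mathsf d^2(\gamma_\beta(T),Y)+\frac{10\,\tau^2K}{\mu(n+1)}.$$
*The truncation is inactive for $\tau=2B+\rho$. If Assumption 2 holds with $\beta^\star\in\mathcal B_\rho$, then*
$$\mathbb E\,\mathsf d^2(\hat\gamma(T),\gamma^\star(T))\le\frac{10(2B+\rho)^2K}{\mu(n+1)}.$$

**Remark 1 (Rates and their scope).** The constant in (a) tends to the Euclidean value one as $\theta\to0$, uniformly in $B$. In the base simulation of Anonymous (2026), $B=6$ and $\rho=\sqrt3/4$ on $\mathbb H^2$. There $\theta=1/2$ and the constant in (a) is below $30$, while $\kappa_B^8>10^{12}$. Part (b) has the form of the Euclidean LASSO bound for the design $J$, with no $K/n$ term. Its constant $\nu$ can differ from that of the tangent dictionary. Remark C.1 covers inexact optimization.

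### 3.4 Unbounded noise

Residual constraints are unsuitable for Gaussian-type noise. In that case we correct the bias of weighted tangent least squares iteratively.

Let $g_i(v)$ be the gradient of $F_{Y_i}$ for the fixed inner product of $\|\cdot\|_{u_i}$, and put $b_i(v)=v-u_i-g_i(v)$. Let $P_{i,t}$ be the projection onto the centred $\|\cdot\|_{u_i}$-ball of radius $2^{t/2}$. Define
$$\beta^{t+1}\in\operatorname*{argmin}_{\beta\in\mathbb R^K}\sum_i\big\|v_\beta(T_i)-u_i-P_{i,t}\,b_i(v_{\beta^t}(T_i))\big\|_{u_i}^2,\tag{2}$$
and define $\beta^0$ in the same way without the correction term. All steps use the same Gram matrix.

**Theorem 4 (Unbounded noise).** *Grant Assumptions 1 and 2 with a fixed design and $K\le n$, and scale the metric so that $a,\Lambda\le1$. Suppose that $\mathbb E\exp(\|\xi_i\|/\sigma)\le2$ and that, for some $\chi\ge1$,*
$$\Big(\frac1n\sum_i\|J_ih\|^4\Big)^{1/4}\le\chi\|Jh\|_n\quad\text{for all }h.$$
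*There are universal constants $c,C>0$ with the following property. If $\delta\in(0,1)$, $\sigma\le c\sqrt\delta/\chi^3$ and $t=\lceil\frac12\log_2(n/K)\rceil$, then with probability at least $1-\delta$,*
$$\frac1n\sum_i\min\{\mathsf d(\gamma_{\beta^t}(T_i),\gamma^\star(T_i)),1\}^2\le\frac{C\sigma^2K}{\delta n}.$$

### 3.5 Computational lower bounds

The *fitting problem at level $\rho$* asks for $\beta\in\mathcal B$ with all residuals at most $\rho$, given that some $\beta\in\mathcal B$ has all residuals at most $\rho-\eta$. Here $\mathcal B$ is a Euclidean ball.

**Theorem 5 (Sharp threshold).** *Let $\mathcal M=\mathbb H^d$ with $d\ge2$, and let $\rho_\star=\operatorname{artanh}\sqrt{27/32}\approx1.58$. The sets $C_y(\rho)$ are convex for all $y$ if and only if $\rho\le\rho_\star$. For fixed $\rho<\rho_\star$, the fitting problem is solvable in time polynomial in $n,K,d,B$ and $\log(1/\eta)$. For fixed $\rho>\rho_\star$, it is NP-hard with a constant $\eta>0$ and $B=O(\sqrt K)$.*

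The determinant-one part of $\mathrm{SPD}(2)$ is a totally geodesic hyperbolic plane of curvature $-1/2$. On every $\mathrm{SPD}(d)$ with $d\ge2$, fitting is therefore polynomial for $\rho<1$ and NP-hard for $\rho>\sqrt2\rho_\star$.

The last result concerns prediction by arbitrary algorithms.

**Assumption 3 (Learning with errors).** There are an efficiently computable, polynomially bounded modulus $q=q(K)\ge20$ and a law of integer errors $e\in[-q/10,q/10]$ with the following property. For a uniform secret $s\in\mathbb Z_q^K$, no randomized polynomial-time algorithm distinguishes, with constant advantage, independent pairs $(x,\langle x,s\rangle+e\bmod q)$ with $x$ uniform from uniform pairs.

Regev (2009) derives this from the quantum worst-case hardness of lattice problems.

A *learner* receives the dictionary, the sample and a new covariate $T$. It may read real inputs to any polynomial precision and may return any point $\hat\gamma(T)\in\mathcal M$. Its relative risk at signal scale $\Delta$ is
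$$\mathcal E=\mathbb E\min\{1,\ \mathsf d^2(\hat\gamma(T),\gamma^\star(T))/\Delta^2\}.$$

**Theorem 6 (Statistical–computational gaps).** *Grant Assumption 3. In each case below there are well-specified random-design problems, indexed by $\beta^\star\in\{0,\dots,q-1\}^K$, with $\|\xi_i\|\le\epsilon\Delta$. Exhaustive search attains $\mathcal E\le4\epsilon^2+(1+K\log q)/n$. No learner that runs in time polynomial in $K$ and uses $n\le1/(10\epsilon)$ observations attains $\mathcal E\le1/100$ for all $\beta^\star$ and all large $K$.*

*(a) $\mathcal M=\mathrm{SPD}(d)$ and $\epsilon=K^{-c}$ for any prescribed integer $c\ge1$. Here $d$ and $B$ are bounded by polynomials in $K$ that depend on $c$.*

*(b) $\mathcal M$ is one fixed smooth three-dimensional Hadamard manifold with curvature in $[-2,0]$. Here $B=O(\log^3K)$, $\Delta\in[1/2,1]$ and $\epsilon=K^{-\omega(1)}$.*

In (b) the sample restriction excludes no polynomial-time learner. Curvature bounds alone therefore do not make regression tractable, even when the noise is below every inverse polynomial.

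In (a) the noise is small relative to the signal but large relative to the curvature scale. The sample restriction can be removed there too if Assumption 2 is replaced by $\mathsf d(Y,\gamma^\star(T))\le\epsilon^2\Delta$.

## 4 CONCLUSION

On symmetric Hadamard manifolds, intrinsic regression with small noise is a convex problem with Euclidean risk bounds at every radius. The restriction on residuals has an exact worst-case threshold in hyperbolic space, and symmetry cannot be replaced by curvature bounds.

The results keep the base point fixed and do not locate the unconstrained global minimizer. The average-case complexity of large noise on a fixed symmetric space remains open. That regime includes the EEG data of Anonymous (2026), whose residuals exceed the level in Theorem 2.

# SUPPLEMENTARY MATERIAL

## A RELATED WORK AND SCOPE OF COMPARISON

**Intrinsic regression.** Cornea et al. (2017) develop asymptotic theory on symmetric spaces. Schötz (2022) and Anonymous (2026) give finite-sample bounds for exact minimizers. Hansen (2020) obtains a global fit of one SPD geodesic by changing the distance measure. Hanik & von Tycowicz (2026) study existence, uniqueness and convergence for one geodesic in a Lie group. Theorems 2 and 3 keep the Riemannian loss, allow any dictionary and cover the computed estimator.

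**Geometry.** Lezcano-Casado (2020) bounds $\nabla dE$ in the norm at $p$. Under negative curvature those bounds grow exponentially with the radius. Hirai et al. (2023) prove that *squared distance* is self-concordant on symmetric Hadamard manifolds, using related matrix calculations. Their result serves geodesically convex optimization, whereas Theorem 1 concerns the exponential map and gives ordinary convexity in its argument. Lemma B.1 adapts the local-norm comparison of Nesterov & Nemirovskii (1994).

**Statistical tools.** Once convexity is available, Theorem 3(b) follows the usual LASSO argument (Bickel et al., 2009). Theorem 3(c) combines leave-one-out stability (Forster & Warmuth, 2002; Koren & Levy, 2015) with the Helly argument for sampled constraints (Calafiore & Campi, 2005).

**Hardness.** The use of ciphertexts as covariates is due to Kearns & Valiant (1994), and Klivans & Sherstov (2009) applied it to lattice cryptosystems. Song et al. (2021) prove hardness for periodic link functions. Encoding polynomials as path sums goes back to Valiant (1979). The new step here is to make an exponential map act as such a link, although it never decreases distances.

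## B PROOFS OF THE GEOMETRIC RESULTS

### B.1 Proof of Theorem 1

**Positive-definite matrices.** By congruence invariance, take $p=I$ and $v=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Put $P=e^v$. With brackets denoting divided differences, the Daleckii–Krein formulas are
$$(D\exp_v[W])_{ij}=\exp[\lambda_i,\lambda_j]\,W_{ij},$$
$$(D^2\exp_v[W,W'])_{ij}=\sum_k\exp[\lambda_i,\lambda_k,\lambda_j]\,(W_{ik}W'_{kj}+W'_{ik}W_{kj}).$$
Let $X=P^{-1/2}D\exp_v[W]P^{-1/2}$, and define $X'$ from $W'$. Then
$$\|W\|_v=\|X\|_F,\qquad X_{ij}=\frac{\sinh((\lambda_i-\lambda_j)/2)}{(\lambda_i-\lambda_j)/2}\,W_{ij}.\tag{3}$$

The Levi-Civita connection is $\nabla_UU'=D_UU'-\frac12(UP^{-1}U'+U'P^{-1}U)$. Hence $A=P^{-1/2}\nabla dE_v(W,W')P^{-1/2}$ has entries
$$A_{ij}=\sum_k\big(m_{ikj}-\tfrac12\big)(X_{ik}X'_{kj}+X'_{ik}X_{kj}),\qquad m_{ikj}=\frac{e^{\lambda_k}\exp[\lambda_i,\lambda_k,\lambda_j]}{\exp[\lambda_i,\lambda_k]\exp[\lambda_k,\lambda_j]}.$$

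Set $x=\lambda_i-\lambda_k$, $y=\lambda_j-\lambda_k$ and $b(x)=x/(e^x-1)$. Since $\exp[\lambda_i,\lambda_k]=e^{\lambda_k}/b(x)$,
$$m_{ikj}=b(x)b(y)\,\frac{1/b(x)-1/b(y)}{x-y}=-\frac{b(x)-b(y)}{x-y},$$
with coincident arguments read by continuity. The function $b$ is decreasing, because $1/b(x)=\int_0^1e^{tx}dt$. The function $b(x)+x=b(-x)$ is increasing. Thus $0\le m_{ikj}\le1$.

With entrywise absolute values, this gives $|A|\le\frac12(|X||X'|+|X'||X|)$ entrywise. Therefore $\|A\|_F\le\|X\|_F\|X'\|_F$.

**Hyperbolic space.** At $v=0$ the tensor $\nabla dE$ vanishes. Let $r=\|v\|>0$, and split $dE_vw=(x_0,x)$ and $dE_vw'=(x_0',x')$ into radial and transverse parts. Subtracting the Christoffel symbols of $dr^2+r^2g_{\mathbb S}$ from those of $dr^2+\sinh^2r\,g_{\mathbb S}$ gives
$$\nabla dE_v(w,w')=\big(-\alpha_1\langle x,x'\rangle,\ \alpha_2(x_0x'+x_0'x)\big),\tag{4}$$
where $\alpha_1=\coth r-r/\sinh^2r$ and $\alpha_2=\coth r-1/r$. Both coefficients lie in $[0,1)$ and tend to one as $r\to\infty$.

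For unit vectors, write $\|x\|=\sin\varphi$ and $\|x'\|=\sin\varphi'$ with angles in $[0,\pi/2]$. Put $z=\sin^2((\varphi+\varphi')/2)$. The squared norm of (4) is at most
$$\sin^2\varphi\sin^2\varphi'+\sin^2(\varphi+\varphi')\le z^2+4z(1-z)\le\tfrac43.$$

**Other symmetric spaces.** The property passes to complete totally geodesic submanifolds and, with a rescaled constant, to rescaled metrics. It passes to products with the largest constant of the factors. A symmetric Hadamard manifold is a product of a Euclidean space and irreducible factors. After rescaling, each irreducible factor is a totally geodesic submanifold of some $\mathrm{SPD}(d)$ (Eberlein, 1996, Theorem 2.6.5). ∎

### B.2 Local norms

**Lemma B.1.** *Grant Assumption 1 and let $D=\mathsf d(E(u),E(v))$. Then:*

*(i) $\|w\|_v\le e^{aD}\|w\|_u$ for every $w$;*

*(ii) $\|v-u\|_u\le De^{aD}$;*

*(iii) if $a\|v-u\|_u\le1/2$, then $D\le2\|v-u\|_u$.*

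*Proof.* Along any smooth path $v_t$, Assumption 1 gives
$$\Big|\frac d{dt}\|w\|_{v_t}\Big|\le a\|\dot v_t\|_{v_t}\|w\|_{v_t}.$$
Integrating along the preimage of the geodesic from $E(u)$ to $E(v)$ proves (i). On that path, (i) gives $\|\dot v_t\|_u\le e^{aD}\|\dot v_t\|_{v_t}$, which integrates to (ii).

For (iii), put $w=v-u$ and $g(t)=\|w\|_{u+tw}$. Then $g'\le ag^2$, so $g(t)\le g(0)/(1-atg(0))\le2g(0)$ on $[0,1]$. Finally, $D\le\int_0^1g$. ∎

### B.3 Proof of Theorem 2

**Convexity.** The chain rule gives
$$D^2F_y(v)[w,w]=\operatorname{Hess}\big(\tfrac12\mathsf d^2(\cdot,y)\big)(dE_vw,dE_vw)-\big\langle\mathsf{Log}_{E(v)}y,\nabla dE_v(w,w)\big\rangle.$$
At distance $D=\mathsf d(E(v),y)$, Hessian comparison places the eigenvalues of the Riemannian Hessian in $[1,\Lambda D\coth(\Lambda D)]\subset[1,1+\Lambda D]$. Thus
$$(1-aD)\|w\|_v^2\le D^2F_y(v)[w,w]\le(1+(a+\Lambda)D)\|w\|_v^2.\tag{5}$$

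Let $u,v\in C_y(\rho)$. Metric balls are path connected, so a path $v_t$ in $C_y(\rho)$ joins $v_0=u$ to $v_1=v$. Let $m(t)$ be the maximum of $\mathsf d(E(\cdot),y)$ on the segment $[u,v_t]$. This function is continuous and $m(0)\le\rho$.

If $m(t)<1/a$, then (5) makes $F_y$ convex on the segment, so $m(t)\le\rho$. Hence $m$ takes no value in $(\rho,1/a)$. It follows that $m(1)\le\rho$, so $C_y(\rho)$ is convex.

**Separation.** Fix $\rho'\in(\rho,1/a)$. Suppose $\beta\in\mathcal B$ violates constraint $i$, and write $v=v_\beta(T_i)$. We find a point $z\in[u_i,v]$ whose residual $D$ lies in $(\rho,\rho']$, by taking $z=v$ or by bisection. The map $E$ is $\kappa_{B+\rho}$-Lipschitz on this segment. For fixed $\rho,\rho'$, bisection therefore needs $O(\Lambda(B+\rho)+\log(2+B))$ evaluations.

The convex set $C_{Y_i}(D)$ has outer normal $DF_{Y_i}(z)\ne0$ at $z$ and contains $C_{Y_i}(\rho)$ in its interior. So $DF_{Y_i}(z)[v'-z]<0$ for all $v'\in C_{Y_i}(\rho)$. Taking $v'=u_i$ shows that $DF_{Y_i}(z)[v-z]\ge0$. This linear functional separates $v$ from $C_{Y_i}(\rho)$, and hence $\beta$ from $\mathcal C$.

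**Iteration count.** Let $\beta_0$ have residuals at most $\rho-\eta$. Then $\mathcal C$ contains $(1-t)\beta_0+t\mathcal B$ for $t=\min\{1,\eta/(2B\kappa_B)\}$.

We now use the standard volume argument (Bubeck, 2015, Section 2.2). Start the ellipsoid method at $\mathcal B$, with separating cuts at infeasible centres and subgradient cuts at feasible ones. After $O(K^2\log(2/(t\varepsilon)))$ steps, the ellipsoid has smaller volume than $(1-\varepsilon)\hat\beta+\varepsilon\mathcal C$. Some point of that set has then been cut off, necessarily at a feasible centre whose objective is no larger. By convexity, the best feasible centre has the stated gap. ∎

## C PROOFS OF THE RISK BOUNDS

### C.1 Proof of Theorem 3

Let $\beta,\beta'\in\mathcal C_i$ and $h=\beta'-\beta$. Let $\ell_i$ be the length of the path $t\mapsto\gamma_{\beta+th}(T_i)$ on $[0,1]$. By Theorem 2 this path stays in a ball of radius $\rho$. By Lemma B.1(i), its speed varies by a factor of at most $e^{2\theta}$. Integrating (5) and using Jensen's inequality gives
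$$\|J_i(\beta)h\|\le e^{2\theta}\ell_i,\qquad\langle\nabla f_i(\beta')-\nabla f_i(\beta),h\rangle\ge(1-\theta)\ell_i^2.\tag{6}$$
Lemma B.1(i) and (5) also give
$$\nabla^2f_i(\beta')\succeq\mu\,J_i(\beta)^\top J_i(\beta).\tag{7}$$

**Part (a).** The vector $\beta^\star$ is feasible and $\nabla f_i(\beta^\star)=-J_i^\top\xi_i$. Put $h=\hat\beta-\beta^\star$. First-order optimality and (6) yield
$$(1-\theta)\|\ell\|_n^2\le\langle\xi,Jh\rangle_n+\lambda\big(\Omega(\beta^\star)-\Omega(\hat\beta)\big),\qquad\mathsf D_n(\hat\gamma,\gamma^\star)\le\|\ell\|_n.\tag{8}$$
Let $\Pi$ be the orthogonal projection onto the range of $J$, which is deterministic and has dimension at most $K$. For $\lambda=0$, (6) and (8) give $(1-\theta)\|\ell\|_n\le e^{2\theta}\|\Pi\xi\|_n$. Independence and centring give $\mathbb E\|\Pi\xi\|_n^2\le\sigma^2K/n$.

**Part (b).** Lemma B.1(i) gives $e^{-\theta}\omega_k^\star\le\omega_k\le e^\theta\omega_k^\star$. By Hoeffding's inequality, with probability at least $1-\delta$,
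$$|\langle\xi,Je_k\rangle_n|\le\rho\,\omega_k^\star\sqrt{2\log(2K/\delta)/n}\le\lambda\omega_k/2\quad\text{for all }k.$$
On this event, (8) implies
$$(1-\theta)\|\ell\|_n^2\le\tfrac32\lambda\Omega(h_S)-\tfrac12\lambda\Omega(h_{S^c}).$$
So $h$ lies in the cone that defines $\nu$. Hence $\Omega(h_S)\le e^\theta\sqrt s\|Jh\|_n/\nu\le e^{3\theta}\sqrt s\|\ell\|_n/\nu$. Substituting this bound and the value of $\lambda$ proves (b).

**Part (c).** Take $n+1$ observations. Let $\bar\beta$ solve (1) on all of them, and let $\beta^{(i)}$ be the estimator with observation $i$ removed. Put
$$f=\sum_{j\le n+1}f_j,\qquad\bar J_j=J_j(\bar\beta),\qquad\delta_i=\mathsf d(\gamma_{\beta^{(i)}}(T_i),\gamma_{\bar\beta}(T_i)).$$

The convex set $H=\{\beta\in\mathcal B:\langle\nabla f(\bar\beta),\beta-\bar\beta\rangle<0\}$ does not meet $\bigcap_j\mathcal C_j$. By Helly's theorem, at most $K+1$ of these sets already have empty intersection. One of them is $H$, since $\bar\beta$ lies in all the others. Thus $H\cap\bigcap_{j\in I}\mathcal C_j=\varnothing$ for some $I$ with $|I|\le K$.

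Fix $i\notin I$ and put $h=\beta^{(i)}-\bar\beta$. Since $\beta^{(i)}$ satisfies the constraints in $I$, we have $\langle\nabla f(\bar\beta),h\rangle\ge0$. Its optimality gives $\langle\nabla(f-f_i)(\beta^{(i)}),h\rangle\le0$. With (7),
$$\mu\sum_{j\ne i}\|\bar J_jh\|^2\le\langle\nabla f_i(\bar\beta),h\rangle\le\rho\|\bar J_ih\|.\tag{9}$$

Let $G=\sum_j\bar J_j^\top\bar J_j$ and $\pi_i=\operatorname{tr}(\bar J_iG^+\bar J_i^\top)$. Then $\sum_i\pi_i\le K$ and $\|\bar J_ih\|^2\le\pi_i\sum_j\|\bar J_jh\|^2$.

Suppose $\pi_i\le\mu/4$. Then $\|\bar J_ih\|^2\le2\pi_i\sum_{j\ne i}\|\bar J_jh\|^2$, so (9) gives $\|\bar J_ih\|\le2\pi_i\rho/\mu\le\rho/2$. Lemma B.1(iii) yields $\delta_i\le4\pi_i\rho/\mu$. If instead $\pi_i>\mu/4$, then $\min\{\delta_i,\tau\}\le4\pi_i\tau/\mu$ trivially. Adding the indices in $I$, we obtain
$$\sum_i\min\{\delta_i,\tau\}\le\tau K+4\tau K/\mu\le5\tau K/\mu.$$

Moving a prediction by $\delta_i$ changes its truncated squared residual by at most $2\tau\min\{\delta_i,\tau\}$. Therefore
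$$\sum_i\min\{\mathsf d(\gamma_{\beta^{(i)}}(T_i),Y_i),\tau\}^2\le2f(\bar\beta)+10\tau^2K/\mu.$$
For each $\beta\in\mathcal B_\rho$ we have $f(\bar\beta)\le f(\beta)$ almost surely. Taking expectations and dividing by $n+1$ proves the oracle inequality.

Every residual is at most $2B+\rho$. Under Assumption 2, strong geodesic convexity gives
$$\mathbb E[\mathsf d^2(y,Y)-\mathsf d^2(\gamma^\star(T),Y)\mid T]\ge\mathsf d^2(y,\gamma^\star(T))\quad\text{for every }y.$$
These two facts prove the remaining claims. ∎

**Remark C.1 (Inexact solutions).** By (5) and the speed comparison, a feasible point with objective gap $g$ has squared in-sample distance at most $2g/\mu$ from $\hat\gamma$. In part (c), (7) shows that such a gap increases $\|\bar J_ih\|$ by at most $\sqrt{ng}$ when $\pi_i\le\mu/4$. If $\sqrt{ng}\le(1-\theta)/(2a)$, the oracle bound therefore increases by at most $4\tau\sqrt{ng}$.

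### C.2 Proof of Theorem 4

Write $\operatorname{av}$ for the average over $i$, and put $r_i=\|\xi_i\|$ and $\bar\sigma=\sigma/\sqrt\delta$. The letter $C$ denotes universal constants. For $\sigma\le1/32$ we have $\mathbb Er_i^2e^{16r_i}\le C\sigma^2$. By Markov's inequality, with probability at least $1-\delta$,
$$\|\Pi\xi\|_n\le C\bar\sigma\sqrt{K/n},\qquad\operatorname{av}r_i^2e^{16r_i}\le C\bar\sigma^2.$$
We work on this event. It also gives $\operatorname{av}e^{16r_i}\le C$.

Put $\Phi_ih=\sum_kh_k\phi_k(T_i)$. For small $c$, Lemma B.1(i) and Cauchy–Schwarz give
$$\|\Phi_ih\|_{u_i}\le e^{r_i}\|J_ih\|,\qquad\operatorname{av}\|\Phi_ih\|_{u_i}^2\ge\operatorname{av}(1-2r_i)\|J_ih\|^2\ge\tfrac12\|Jh\|_n^2.\tag{10}$$
At a point $v$ with residual $D$, Lemma B.1 and (5) give, in the norm $\|\cdot\|_{u_i}$,
$$\|b_i(v)\|\le2De^D,\qquad\|Db_i(v)\|_{\rm op}\le4De^{2D}.\tag{11}$$

Let $h^t=\beta^t-\beta^\star$, $e_t=\|Jh^t\|_n$ and $\alpha_i=\|J_ih^t\|$. Write $v_i^t$ and $v_i^\star$ for the corresponding tangent vectors. The normal equations of (2) imply
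$$\operatorname{av}\|\Phi_ih^{t+1}\|_{u_i}^2=\langle\xi,Jh^{t+1}\rangle_n+\operatorname{av}\big\langle\Phi_ih^{t+1},\,P_{i,t}b_i(v_i^t)-b_i(v_i^\star)\big\rangle_{u_i}.\tag{12}$$

If $\alpha_i\le1/2$, Lemma B.1(iii) bounds the residual on $[v_i^\star,v_i^t]$ by $r_i+2\alpha_i$. Projections are nonexpansive, so (11) gives
$$\|P_{i,t}b_i(v_i^t)-P_{i,t}b_i(v_i^\star)\|_{u_i}\le Ce^{3r_i}(r_i\alpha_i+2^{t/2}\alpha_i^2).$$
This also holds if $\alpha_i>1/2$, because the left side is at most $2\cdot2^{t/2}$. The clipping error at the truth satisfies
$$\|P_{i,t}b_i(v_i^\star)-b_i(v_i^\star)\|_{u_i}\le2^{-t}\|b_i(v_i^\star)\|_{u_i}^3\le8\cdot2^{-t}r_i^3e^{3r_i}.$$

Insert these bounds in (12). By (10), Hölder's inequality and the definition of $\chi$, there is a universal $C_1$ with
$$e_{t+1}\le C_1\big(\bar\sigma\sqrt{K/n}+\chi^2\bar\sigma e_t+\chi^32^{t/2}e_t^2+\bar\sigma2^{-t}\big).$$
The normal equations for $\beta^0$, together with (10) and Lemma B.1(ii), give $e_0\le C_1\bar\sigma$ after enlarging $C_1$.

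Suppose $e_t\le8C_1\bar\sigma2^{-t}$ and $2^{-t}\ge\sqrt{K/n}$. Then, for small $c$,
$$e_{t+1}\le C_1\bar\sigma2^{-t}\big(2+8C_1\chi^2\bar\sigma+64C_1^2\chi^3\bar\sigma\big)\le8C_1\bar\sigma2^{-t-1}.$$
At the stated $t$ we therefore have $e_t\le8C_1\bar\sigma\sqrt{K/n}$. By Lemma B.1(iii), each truncated distance is at most $2\|J_ih^t\|$. ∎

## D PROOF OF THEOREM 5

**Convexity.** Consider the image under $E$ of a line. Let $s$ be the norm of the transverse part of its unit tangent. By (4), its geodesic curvature is
$$k=\alpha_1s^3+2\alpha_2s(1-s^2).$$
Since $\max_{0\le s\le1}s(2-s^2)=\sqrt{32/27}=\coth\rho_\star$, we always have $k<\coth\rho_\star$. This value is approached when $s^2=2/3$ and $r\to\infty$.

At a critical point of the distance to $y$ along the curve, with value $D>0$, the second arclength derivative is at least $\coth D-k$. So there is no local maximum with $D\le\rho_\star$. For $\rho<\rho_\star$, the function $m$ of Appendix B.3 therefore omits $(\rho,\rho_\star]$, and $C_y(\rho)$ is convex. The case $\rho=\rho_\star$ follows by taking the closure of an increasing union.

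The separation argument of Appendix B.3 uses only convexity of these sets, so it applies with $\rho<\rho'<\rho_\star$. The volume argument then finds a feasible point in polynomial time.

**Nonconvexity.** Let $\rho>\rho_\star$. Choose a line $v(t)$ whose image has curvature $k>\coth\rho$ at $t=0$. Place $y$ at distance $\rho$ along the principal normal, and put $g(t)=\mathsf d(E(v(t)),y)$. Then $g'(0)=0$ and $g''<0$ on some interval $[-t_0,t_0]$.

Move $y$ slightly farther along the normal. The function $g$ remains strictly concave there, and now $g(\pm t_0)<\rho<g(0)$. Thus $C_y(\rho)$ is not convex. Reparametrize the line so that $0$ and $1$ lie just outside the two solutions of $g=\rho$. We obtain
$$g(0)<\rho,\qquad g(1)<\rho,\qquad g>\rho\ \text{ on }[0.1,0.9].$$

**Reduction.** Positive one-in-three satisfiability is NP-complete (Schaefer, 1978). It asks for a Boolean vector with exactly one $1$ in each listed triple.

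An observation with response $p$ and tangent value $\rho\,l(\beta)e$, where $e$ is a unit vector and $l$ is affine, imposes $|l(\beta)|\le1$. Using such observations and the line above, impose
$$g(\beta_k)\le\rho,\qquad|\beta_k-0.5|\le0.6,\qquad|\beta_i+\beta_j+\beta_k-1|\le0.5$$
for each variable and each listed triple. Let $\mathcal B$ be the centred ball of radius $\lceil\sqrt K\rceil$.

A satisfying assignment meets all constraints with a slack depending only on $\rho$. Conversely, a feasible $\beta$ is coordinatewise within $0.1$ of a Boolean vector. The triple sums of that vector are within $0.8$ of one, so they equal one. Both implications have slack, so the data can be taken rational. ∎

## E PROOF OF THEOREM 6

### E.1 Reduction to a switching line

Put $N=Kq^2$. For $b\in\{0,1\}$, let $\mathcal Z_b$ be the set of integers $z\in[-N,N]$ such that $z/q$ is within $1/8$ of $b/2+\mathbb Z$. These sets are disjoint and nonempty.

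An *$\epsilon$-switch* consists of $v_0,w\in\mathcal T_p\mathcal M$ and points $y_0,y_1$ at distance $\Delta>0$ such that
$$\mathsf d(E(v_0+zw),y_b)\le\epsilon^2\Delta\qquad(z\in\mathcal Z_b,\ b\in\{0,1\}).$$
We require these data to be computable in polynomial time. We also require that $b$ can be recovered in polynomial time from any point within $0.26\Delta$ of $y_b$. Appendices E.2 and E.3 construct switches. We first show that a switch with $\epsilon\le1/10$ implies the theorem.

**The regression problem.** Represent residues by $0,\dots,q-1$. Draw a uniform bit $b$ and let $T=(x,x_0)$, where $x$ is uniform and
$$x_0=\langle x,s\rangle+e+b\lfloor q/2\rfloor\bmod q.$$
The integer $z=x_0-\langle x,s\rangle$ belongs to $\mathcal Z_b$. Set
$$\phi_0(T)=v_0+x_0w,\qquad\phi_k(T)=-x_kw,\qquad\mathcal B=[0,q]^K,\qquad\beta^\star=s.$$
Then $\gamma^\star(T)=E(v_0+zw)$. Let $Y=y_b$ with probability $1-\epsilon$, and otherwise let
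$$Y=\mathsf{Exp}_{\gamma^\star(T)}\Big(-\frac{1-\epsilon}{\epsilon}\,\mathsf{Log}_{\gamma^\star(T)}y_b\Big).$$
The noise is conditionally centred and has norm at most $\epsilon\Delta$.

**Exhaustive search.** Choose any vector in $\{0,\dots,q-1\}^K$ whose sample residuals are all at most $\epsilon\Delta$. By a union bound, its probability of a larger test residual exceeds $t$ with probability at most $q^Ke^{-nt}$. The expected value of that probability is therefore at most $(1+K\log q)/n$. When the test residual is at most $\epsilon\Delta$, the prediction is within $2\epsilon\Delta$ of $\gamma^\star(T)$. This proves the upper bound.

**Hardness.** Suppose a learner has $\mathcal E\le1/100$. Given the pairs in Assumption 3, draw independent bits $b_i$, add $b_i\lfloor q/2\rfloor$ to the last coordinates, and attach the responses $y_{b_i}$. Run the learner on $n$ such observations and one further covariate. Decode its output and test whether the result equals the last bit.

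For learning-with-errors pairs, the simulated sample is within total variation $n\epsilon\le0.1$ of a true sample. With a true sample, the prediction is within $\Delta/4$ of $\gamma^\star(T)$ with probability at least $0.84$, and is then within $0.26\Delta$ of $y_b$. The test therefore succeeds with probability at least $0.74$.

For uniform pairs, the last bit is independent of the learner's input, so the test succeeds with probability $1/2$. This contradicts Assumption 3.

If the response is always $y_b$, the simulation is exact for every $n$. This proves the variant stated after the theorem.

### E.2 A switch in SPD(d)

We first show that exponentials of symmetric matrices reproduce exponentials of layered nilpotent matrices. For invertible $G,G'$ we use the identity
$$\mathsf d(GG^\top,G'G'^\top)=2\Big(\sum_j\log^2s_j(G'^{-1}G)\Big)^{1/2},\tag{13}$$
where the $s_j$ are singular values.

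**Lemma E.1.** *Assign an integer level to each index, and let $D$ be the diagonal matrix of the negatives of the levels. Suppose $L_{ji}\ne0$ only when $j$ is one level above $i$, and $\|L\|_F\le H$ with $H\ge1$. Put $R=20H$, $t=e^{-R/2}$ and $V=R(D+t(L+L^\top))$. Then*
$$\mathsf d\big(e^V,\ e^{RD/2}e^Le^{L^\top}e^{RD/2}\big)\le1.$$

*Proof.* Let $S=L-L^\top$ and $O=e^{tS}$, an orthogonal matrix. Since $[D,L]=-L$, we have $[S,D]=L+L^\top$. Expanding the conjugation gives
$$O^\top VO-RD=R\sum_{k\ge2}\frac{(-t)^k(1-k)}{k!}\operatorname{ad}_S^kD.$$
The matrix $\operatorname{ad}_S^2D=2[L,L^\top]$ connects only indices of equal level. Hence $\operatorname{ad}_S^kD$ connects levels at most $k-2$ apart. Its Frobenius norm is at most $(4H)^k$.

By (3), the local norm at $RD$ multiplies an entry between levels $j$ apart by at most $t^{-j}$. Thus
$$\|O^\top VO-RD\|_{RD}\le Rt^2e^{8H}\le\tfrac14.$$
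Theorem 1 and Lemma B.1(iii) give $\mathsf d(e^V,Oe^{RD}O^\top)\le1/2$.

Next, $Oe^{RD/2}=e^{RD/2}\tilde G$ with $\tilde G=\exp(L-t^2L^\top)$, and
$$\|e^{-L}\tilde G-I\|_F\le t^2He^{3H}\le\tfrac18.$$
The vector of singular values of $e^{-L}\tilde G$ is therefore within Euclidean distance $1/8$ of $(1,\dots,1)$. By (13), $\mathsf d(\tilde G\tilde G^\top,e^Le^{L^\top})\le1/2$. Congruence by $e^{RD/2}$ is an isometry, so the triangle inequality finishes the proof. ∎

**The graph.** The interpolation polynomial
$$P(z)=\sum_{j\in\mathcal Z_1}\ \prod_{|j'|\le N,\ j'\ne j}\frac{z-j'}{j-j'}$$
equals $b$ on $\mathcal Z_b$. Each product has $2N$ affine factors, each bounded by $2N$ in absolute value on $[-N,N]$.

Let $m=\lceil(200N/\epsilon^2)^2\rceil$. Take a directed input chain and a directed output chain, each with $m$ vertices. Join the end of the first to the start of the second by internally disjoint paths, one for each $j\in\mathcal Z_1$. Each path has $2N$ edges, weighted by the factors of the corresponding product.

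There are $m_0\le4N^2$ middle vertices, so the total number of vertices is $d=2m+m_0\le3m$. Give every chain edge the weight $M=d^{12}$.

Let $L(z)_{ji}$ be the weight of the edge $i\to j$. The graph is layered, $L(z)$ is affine in $z$, and $\|L(z)\|_F\le H:=dM$ for $|z|\le N$. Lemma E.1 therefore defines a line $V(z)=v_0+zw$.

Obtain $L_0$ by setting all weights on the joining paths to zero. Obtain $L_1$ by setting them to one on a single path and to zero on the others. Put
$$G(z)=e^{L(z)},\qquad G_b=e^{L_b},\qquad y_b=e^{RD/2}G_bG_b^\top e^{RD/2}.$$

**Points with the same bit are close.** An entry of $e^L$ is a sum over paths, each contributing its weight divided by the factorial of its length. Entries whose two indices lie on the chains thus depend on the joining paths only through $P(z)$.

For $z\in\mathcal Z_b$, the difference $G(z)-G_b$ is consequently supported on $m_0$ rows and $m_0$ columns. It has rank at most $2m_0$, so at most $4m_0\le16N^2$ singular values of $G_b^{-1}G(z)$ differ from one.

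Nilpotence gives $\|G(z)^{\pm1}\|_{\rm op},\|G_b^{\pm1}\|_{\rm op}\le M^{2d}$. Each of these singular values therefore has $|\log s_j|\le4d\log M$. By (13) and Lemma E.1,
$$\mathsf d(e^{V(z)},y_b)\le1+32Nd\log M\le100Nm\log M.\tag{14}$$

**The two centres are far apart.** The matrix $G_0$ is block diagonal with unipotent blocks. The output-by-input minor of $G_0^{-1}G_1$ thus equals that of $G_1$. Its absolute value is
$$M^{m(m-1)}\,\Big|\det\Big[\frac1{(2N+i+j)!}\Big]_{0\le i,j<m}\Big|.$$
Multiply row $i$ of the last matrix by $(2N+m-1+i)!\le d!$. Column $j$ becomes a monic polynomial in $i$ of degree $m-1-j$. The new determinant is a Vandermonde determinant up to sign, and hence a nonzero integer. The minor is therefore at least $M^{m(m-1)}d^{-dm}\ge M^{m^2/4}$.

The product of the $m$ largest singular values dominates every $m\times m$ minor. By (13) and Cauchy–Schwarz,
$$\Delta\ge\tfrac12m^{3/2}\log M.\tag{15}$$

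The ratio of (14) to (15) is at most $200N/\sqrt m\le\epsilon^2$. For $\epsilon=K^{-c}$, the numbers $d$, $R$ and $B$ are polynomial in $K$, and all matrices can be computed to polynomially many bits. Decoding consists of approximating the distances to $y_0$ and $y_1$. This proves (a). ∎

### E.3 A switch in a fixed three-manifold

**The metric.** Use cylindrical coordinates $(r,\vartheta,y)$ on $\mathbb R^3$. Points are presented to and returned by the learner in these coordinates. All smooth cutoffs below are built from $e^{-1/x}$, so they are efficiently computable.

Let $f$ solve $f''=\zeta_0f$ with $f(0)=0$ and $f'(0)=1$. Here $0\le\zeta_0\le1$ is smooth, equals one on $[0,3]$ and vanishes on $[4,\infty)$. Then $f=\sinh$ on $[0,3]$, $f(r)=O(r)$ and $0<f'/f\le\coth r$. The metric
$$g_0=dr^2+f(r)^2d\vartheta^2+\cosh^2r\,dy^2$$
is hyperbolic for $r\le3$. Its curvature operator is diagonal in the coordinate planes, whose curvatures are $-f''/f$, $-1$ and $-(f'/f)\tanh r$. All its sectional curvatures therefore lie in $[-1,0]$.

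Let $S$ be a smooth function of period one that equals $b$ within $1/8$ of $b/2$, for $b=0,1$. Put $A(u)=e^{-\log^2u}$. Choose a smooth function $\psi$ on the circle with
$$\psi(\vartheta)=A(\cot\vartheta)\,S(\cot\vartheta)\quad\text{for small }\vartheta>0,$$
and with $\psi=0$ for small $\vartheta\le0$. This is possible because $A$ and its derivatives decay faster than every power.

Let $\zeta$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. For a small rational $c_0>0$, define
$$g=dr^2+f(r)^2d\vartheta^2+\cosh^2r\,\big(dy+c_0\zeta(r)\psi'(\vartheta)\,d\vartheta\big)^2.$$
For $r\le1$ this is $g_0$. For $r\ge2$ it is $g_0$ in the coordinates $(r,\vartheta,\tilde y)$, where $\tilde y=y+c_0\psi(\vartheta)$. On $1\le r\le2$ it is invariant under translation in $y$ and converges smoothly to the hyperbolic metric as $c_0\to0$. For small fixed $c_0$, its curvature thus lies in $[-2,0]$ everywhere.

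The function $r$ is $1$-Lipschitz, and $g$ is uniformly equivalent to the Euclidean metric on each solid cylinder. Hence $g$ is complete, and $(\mathbb R^3,g)$ is a Hadamard manifold.

Let $p$ be the origin. The unit-speed rays $r\mapsto(r,\vartheta,0)$ minimize length, again because $r$ is $1$-Lipschitz. Therefore
$$E(r\cos\vartheta,r\sin\vartheta,0)=(r,\vartheta,0),$$
and this point has $\tilde y=c_0\psi(\vartheta)$.

**The line.** Let $Q$ be an integer within a factor two of $\exp(\log^{3/2}K)$. Define $R$ by $c_0A(Q)\cosh R=1$, so that $R=\log^2Q+O(1)$. Set
$$v_0+zw=\frac RQ\Big(Q+\frac zq,\ 1,\ 0\Big).$$
Let $y_b$ have coordinates $r=R$, $\vartheta=\operatorname{arccot}Q$ and $\tilde y=b/\cosh R$.

For $z\in\mathcal Z_b$, the point $E(v_0+zw)$ has $\cot\vartheta=Q+z/q$, and $S(Q+z/q)=b$. Its coordinates satisfy
$$r=R+O(RN/Q),\qquad\vartheta=\operatorname{arccot}Q+O(N/Q^2),\qquad\tilde y\cosh R=b+O(N\log Q/Q).$$
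Since $f(R)=O(R)$, changing these coordinates in turn shows that its distance from $y_b$ is $O(N\log^2Q/Q)$.

The vertical path from $y_0$ to $y_1$ has length one, so $\Delta\le1$. A path of length $l\le1$ from $y_b$ stays in $|r-R|\le l$. It therefore changes $\tilde y\cosh R$ by at most $le^l$. This gives $\Delta e^\Delta\ge1$, and so $\Delta\ge1/2$. It also shows that rounding $\tilde y\cosh R$ recovers $b$ from any point within $0.26\Delta$ of $y_b$.

Finally, $N=Q^{o(1)}$. For large $K$ we have thus constructed an $\epsilon$-switch with $\epsilon=Q^{-1/3}=K^{-\omega(1)}$ and $B=R+o(1)=O(\log^3K)$. This proves (b). ∎
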